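# The Largest Stable Learning Rate of Every Experience Replay Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Reverse experience replay (RER) learns from a sequence of $L$ transitions by updating on the last one first. Its analyses with linear function approximation freeze the bootstrap target, and the established guarantee needs a learning rate $\eta=O(1/L)$. We determine, up to absolute constants, the largest stable learning rate of on-policy linear temporal-difference learning for each of the $L!$ replay orders, with or without a frozen target. It is $1/(1+\Lambda)$, where $\Lambda$ is an explicit norm of a zero-one matrix that records how stale each bootstrap value is. Full reversal without a frozen target is the only schedule that is stable for all $\eta\in(0,1)$, and it converges for every $L$. In undiscounted episodes, forward replay, reversal within windows and random reshuffling all need $\eta=O(1/L)$. A typical fixed order, or a target frozen for each sweep, needs $\eta=O(1/L^2)$. The worst-case convergence of these methods is slower than that of RER by factors of order at least $L$ and $L^2$, respectively.

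## 1 Introduction

Experience replay lets a reinforcement learning agent choose the order in which it learns from its transitions. Lin (1992) proposed to replay an episode backward, so that each update bootstraps from a value that has just been corrected. Lee et al. (2019) and Rotinov (2019) brought this idea to deep reinforcement learning.

Agarwal et al. (2022) analyzed RER with linear features under the condition $\eta L\le 1/3$. Jiang, Li and Xue (2024) pointed out that this condition puts RER at a disadvantage against ordinary replay with a large learning rate, and sought to remove it. Both papers freeze the bootstrap target, so no update bootstraps from the value that has just been corrected. This leaves two questions open. Does backward bootstrapping tolerate large learning rates and long sequences? Does it do anything that other orders cannot?

We answer both by finding the stability threshold of every order. Table 1 shows the main cases.

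| Replay of an episode | Largest stable $\eta$ | Worst-case time constant, in episodes |
|---|---|---|
| Fully reversed | all $\eta<1$ | $O(\kappa L)$ |
| Forward | $\Theta(1/L)$ | $\Theta(\kappa L^2)$ |
| Two or more successive equal windows, each reversed | $\Theta(1/L)$ | $\Theta(\kappa L^2)$ |
| Reshuffled for every sweep (mean-square stability) | $\Theta(1/L)$ | $\Theta(\kappa L^2)$ |
| 99% of all fixed orders | $\Theta(1/L^2)$ | $\Theta(\kappa L^3)$ |
| Any order, with the target frozen during the sweep | $\Theta(1/L^2)$ | $\Theta(\kappa L^3)$ |

*Table 1: Undiscounted episodes of large length $L$, with feature covariance at least $I/\kappa$. The last column uses the best learning rate for each row.*

The key idea is a change of variables. Written in terms of the initial weights, the change in squared norm over a sweep is a polynomial of degree up to $2L$ in the learning rate. Written in terms of the temporal-difference errors that actually occur, it has only a first-order and a second-order term. The replay order enters through one signed matrix, which can be analyzed for all orders at once.

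## 2 Preliminaries

**Temporal-Difference Learning.** An episode is a list of features and rewards $(\phi_t,r_t)_{t=1}^L$, with $\phi_t\in\mathbb R^d$, $\|\phi_t\|\le1$ and $L\ge2$. The terminal feature is $\phi_{L+1}=0$, and shorter episodes can be padded with zeros. The discount is $\gamma\in(0,1]$. Temporal-difference (TD) learning moves $\phi_t^\top w$ toward $r_t+\gamma\phi_{t+1}^\top w$ (Sutton, 1988). With state-action features this is the SARSA update. We study these on-policy targets because off-policy targets can diverge at every learning rate (Baird, 1995).

**Stability of TD Learning.** Finite-time analyses of forward TD use small or decreasing steps (Bhandari et al., 2018; Lee and Orabona, 2026). Independent samples permit larger steps (Samsonov et al., 2024), and the quadratic form $J$ below is the episodic version of the one in Liu and Olshevsky (2021). The closest precedent for our energy argument is Schapire and Warmuth (1996), who bound the loss of a modified forward TD rule on arbitrary sequences. Our step normalization is that of implicit TD (Kim et al., 2025).

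**Experience Replay and Update Order.** Without bootstrapping, each update is a relaxed projection, so every order is stable. Oswald and Zhou (2017) study how order affects speed in that symmetric setting. With bootstrapping, Zhang and Zhang (2026) show that swapping two gradient steps can change stability. We know of no earlier characterization that covers all orders.

**Reverse Experience Replay.** Reversal turns the accumulated regression noise into a martingale. This was used by Deshpande et al. (2018), Jain et al. (2021) and Agarwal et al. (2022). The variance bound in Theorem 2 adapts their idea to a moving target.

### 2.1 Problem Setups for Replay Schedules

Fix $\eta\in(0,1)$ and put $\alpha=\eta/(1-\eta)$. Unless stated otherwise, $c$ and $C$ are positive absolute constants.

**Definition 1 (Schedule).** A schedule consists of a permutation $\tau$ of $\{1,\dots,L\}$ and a choice of target. Transition $t$ is replayed at step $\tau(t)$ and reads its target from iterate $\rho(t)$. A *live* target has $\rho(t)=\tau(t)-1$, and a *frozen* target has $\rho(t)=0$. A *sweep* maps $w^0$ to $w^L$ by

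$$
w^{\tau(t)}=w^{\tau(t)-1}+\eta_t\big(r_t+\gamma\phi_{t+1}^\top w^{\rho(t)}-\phi_t^\top w^{\tau(t)-1}\big)\phi_t,
\qquad \eta_t=\frac{\alpha}{1+\alpha\|\phi_t\|^2}. \tag{1}
$$

We write $\Gamma$ for the linear part of this affine map. *RER* is the schedule $\tau(t)=L+1-t$ with a live target.

For unit features, $\eta_t=\eta$ and (1) is plain constant-step TD. For unequal norms, our positive results use the normalization.

A schedule is *stable at $\eta$* if, for every finite set of episodes in any dimension, all products of their matrices $\Gamma$ are uniformly bounded. Let $\eta^*$ be the supremum of such $\eta\in(0,1)$.

**Definition 2 (Staleness).** For $t<L$ let

$$
S_{ts}=\mathbf 1\{\tau(s)\le\tau(t+1)\}-\mathbf 1\{\tau(s)\le\rho(t)\},
$$

let row $L$ of $S$ be zero, and put $W_{ts}=|S_{ts}|$. Let $B$ be the $L\times L$ matrix with $1$ on the diagonal and $-\gamma$ just above it. Put $J=B+B^\top$ and $\|x\|_J^2=x^\top Jx$. The *staleness index* is

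$$
\Lambda=\gamma\|J^{-1/2}W\|=\gamma\max\{f^\top Wg:\ \|f\|_J\le1,\ \|g\|\le1\}.
$$

Row $t$ of $W$ lists the updates between two moments: when the value of state $t+1$ has just been corrected, and when transition $t$ reads it. All nonzero entries in a row of $S$ have the same sign.

Direct expansion gives

$$
\|x\|_J^2=\|B^\top x\|^2+(1-\gamma^2)\sum_{t<L}x_t^2+x_L^2. \tag{2}
$$

Taking entrywise absolute values does not increase $\|x\|_J$, so $\Lambda$ is attained at some $f,g\ge0$. The smallest eigenvalue of $J$ is $\xi^{-2}:=2-2\gamma\cos\frac{\pi}{L+1}$, with eigenvector $h_t=\sin\frac{\pi t}{L+1}$. We have $\xi\le L$ and $\xi\asymp\min\{L,(1-\gamma)^{-1/2}\}$.

**Assumption 1 (used only for convergence rates).** Successive sweeps use independent, identically distributed episodes, and $\mathbb E\,\frac1L\sum_t\phi_t\phi_t^\top\succeq I/\kappa$.

## 3 Methodology

### 3.1 Motivation

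Jiang, Li and Xue (2024) expand $\Gamma_L^\top\Gamma_L$, where $\Gamma_L=\prod_t(I-\eta\phi_t\phi_t^\top)$, and count the terms of each degree. Their contraction coefficient is proportional to $\eta(4-2L)+1-(1-\eta)^{L-1}-\eta^2$. By Bernoulli's inequality this is at most $\eta(3-L)-\eta^2$, so it gives no contraction for $L\ge3$. Bootstrapping adds a further difficulty, because a single factor $I-\eta\phi_t(\phi_t-\gamma\phi_{t+1})^\top$ can have norm above one. Stability must come from cancellation between updates. The next theorem measures how much cancellation each schedule provides.

**Theorem 1.** There is an absolute constant $K$ such that the following hold for every $L$, $\gamma$, schedule and $\eta\in(0,1)$.

- **(a)** If $\eta\le1/(1+2\Lambda)$, then $\|\Gamma\|\le1$ for every episode.
- **(b)** If $\eta\Lambda\ge K$, there are two episodes for which $\Gamma'\Gamma$ has spectral radius above one. Replaying them alternately diverges exponentially.
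- **(c)** If $\eta\Lambda^2\ge K(\Lambda+L)$, there are two episodes for which $(\Gamma+\Gamma')/2$ has spectral radius above one. Drawing them independently by a fair coin makes the mean iterate diverge exponentially.
- **(d)** RER is stable at every $\eta\in(0,1)$. Every other schedule is unstable when $\eta>2/(2+\gamma^2)$.

In particular,

$$
\frac1{1+2\Lambda}\le\eta^*\le\frac{K+1}{1+\Lambda}.
$$

In (b) and (c), the $2L$ features are unit vectors that form a basis of $\mathbb R^{2L}$. These examples therefore use plain TD and have zero inherent Bellman error. With zero rewards, they diverge from all initial weights outside a proper subspace.

*Proof sketch.* Lemma 1 writes the decrease in squared norm as a positive term plus a staleness term of relative size at most $2\alpha\Lambda$. Lemma 2 chooses features that make the staleness term large and harmful. Lemma 3 turns one bad sweep into divergence. Appendix B gives the details.

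**Proposition 1 (Values of the index).**

1. RER has $\Lambda=0$, and forward replay with a live target has $\Lambda\asymp\gamma\xi$.
2. Every order with a frozen target has $\Lambda\asymp\gamma\xi L$. For large $L$, so do 99% of orders with a live target.
3. Split the episode into two or more equal windows. Take the windows chronologically and reverse each one, with a live target. If $\gamma=1$, then $\Lambda\asymp L$.

Thus cutting an undiscounted episode once in the middle already gives the threshold of forward replay. Also, if a target network is refreshed after every sequence, Theorem 1(c) gives divergence whenever $\eta L\ge C/\gamma^2$. For that algorithm, a condition $\eta L=O(1)$ is necessary even at a fixed discount.

### 3.2 Removing the Requirement $\eta L\le1/3$ through an Exact Identity

For $x\in\mathbb R^L$, $e=B^\top x$, a symmetric matrix $G$ and $j\in\{0,1\}$, define

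$$
X=\gamma\sum_{t<L}\sum_sS_{ts}G_{t+1,s}\,x_te_s,\qquad
F_j(x,G)=\|x\|_J^2+\alpha\Big(\sum_tG_{tt}e_t^2+2X+j\,e^\top Ge\Big).
$$

**Lemma 1 (Energy identity).** Run a sweep with zero rewards from $w^0=v$. Let $G$ be the Gram matrix of the features. Let $e_t=\phi_t^\top w^{\tau(t)}-\gamma\phi_{t+1}^\top w^{\rho(t)}$ be the error left after the update on $t$, and let $x=B^{-\top}e$. Then

$$
\|v\|^2-\|\Gamma v\|^2=\alpha F_0(x,G),\qquad 2(\|v\|^2-v^\top\Gamma v)=\alpha F_1(x,G).
$$

If $G$ is nonsingular, every $x\in\mathbb R^L$ arises from some $v$.

The last sentence lets us choose the errors and the features independently. The entries with $s=t+1$ need separate treatment, because unit features fix $G_{t+1,t+1}=1$. Let $\Lambda_1$ be defined like $\Lambda$, keeping only the entries $W_{t,t+1}$.

**Lemma 2 (Harmful features).** Suppose $\Lambda>0$. Fix $j\in\{0,1\}$ and put $\Lambda'=\Lambda^2/(\Lambda+jL)$. Each bound below holds for some $x$ and some $G\succeq0$ with unit diagonal.

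1. For every schedule, $F_j\le1+\alpha(2+3\Lambda_1-10^{-5}\Lambda')$.
2. For every schedule with a live target, $F_j\le3+\alpha(4-\Lambda_1/8)$.

**Lemma 3 (Mirror episodes).** Let $G\succeq0$ have diagonal entries at most one. If $F_0(x,G)<0$ for some $x$, there are two episodes for which $\Gamma'\Gamma$ has spectral radius above one. If $F_1(x,G)<0$, the same holds for $(\Gamma+\Gamma')/2$. The features can be chosen to form a basis of $\mathbb R^{2L}$, and they are unit vectors if $G$ has unit diagonal.

The three lemmas are proved in Appendix A.

## 4 Sample Complexity and Convergence Rates of Replay Schedules

Let $w_k$ be the weights after $k$ sweeps. We first show that RER converges with no relation between $\eta$ and $L$.

**Theorem 2.** Under Assumption 1, for every $\eta\in(0,1)$ and $L$, RER satisfies

$$
\mathbb E[\Gamma^\top\Gamma]\preceq(1-\mu)I,\qquad \mu=\frac{\eta L}{2\kappa\,((1-\eta)\xi^2+\eta^2L^2)}.
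$$

Suppose also that the value function is realizable: for some $w^*$, the errors $\zeta_t=r_t+\gamma\phi_{t+1}^\top w^*-\phi_t^\top w^*$ have mean zero and variance at most $\sigma^2$, given the episode up to state $t$. Then $\mathbb Ew_k-w^*=(\mathbb E\Gamma)^k(w_0-w^*)$, and every unit vector $q$ satisfies

$$
\sqrt{\mathbb E\,\langle q,w_k-w^*\rangle^2}\le
\underbrace{(1-\mu)^{k/2}\|w_0-w^*\|}_{\text{bias term}}+
\underbrace{\sigma\xi\sqrt\alpha}_{\text{variance term}}.
$$

*Proof sketch.* The contraction follows from Lemma 1 with $W=0$. For the noise, append the current target to the weight vector. Each backward update then becomes an orthogonal projection in $d+1$ dimensions. See Appendix C.1.

In particular, the mean iterate tends to $w^*$ at every learning rate. If $\sigma\xi\sqrt\alpha\le\varepsilon/2$, the error is at most $\varepsilon$ after $2\mu^{-1}\log(2\|w_0-w^*\|/\varepsilon)$ episodes.

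To compare schedules, we measure how fast they forget the initial error. Define the *speed* $\nu$ of a schedule as the supremum of the numbers $\nu'$ for which some fixed $\eta$ guarantees

$$
\limsup_k\big(\mathbb E\|\Gamma_k\cdots\Gamma_1v\|^2\big)^{1/k}\le1-\nu'/\kappa
$$

for all $v$ and all problems satisfying Assumption 1. The time constant in Table 1 is $\kappa/\nu$.

**Theorem 3.** Let $\gamma=1$. Every schedule has $\nu\ge1/(36L(1+2\Lambda))$. For each $c_0>0$ there is a constant $C_0$ such that, if $\Lambda\ge c_0L$ and $L\ge C_0$, then $\nu\le C_0/(L\Lambda)$.

**Theorem 4 (Random reshuffling).** Let $\gamma=1$ and $L\ge C$. Use a live target and an independent uniform order in each sweep. If $\eta\le c/L$, Assumption 1 implies $\mathbb E[\Gamma^\top\Gamma]\preceq(1-\frac{\eta}{2\kappa L})I$. If $\eta\ge C/L$, there is a two-episode problem, with features of equal norm, on which the mean iterate diverges exponentially. The speed is $\Theta(L^{-2})$.

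The proofs are in Appendices C.2 and C.3.

**Remark.** Classic replay samples transitions independently, with replacement, and so falls outside Definition 1. For unit features and $p_t=\phi_t^\top v$, one such update lowers the expected squared norm by $\frac\eta L\mathbb E(\|p\|_J^2-\eta\|Bp\|^2)$. Since $\|Bp\|\le\|p\|_J$, it is mean-square stable for all $\eta<1$. At $\eta=1/2$ and $\gamma=1$, $L$ such updates contract by a fraction of order at least $1/(\kappa L)$. RER attains this same guarantee while storing only one episode, and it is stable on every sequence of episodes. Theorem 4 shows that sampling without replacement loses a factor of $L$ in the stable learning rate.

## 5 Conclusion

One matrix norm determines the largest stable learning rate of every replay order. Full reversal with a live target is the only schedule in which every value is read immediately after it is corrected, and the only one that is stable at all learning rates in $(0,1)$. The results concern on-policy linear TD and worst-case features, and under substantial noise, accuracy may call for a smaller step than stability does. For independent episodes our thresholds match when $\Lambda=\Omega(L)$ or $\Lambda=O(1)$. The intermediate range remains open.

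## Appendix A: Proofs of the Energy Identity and the Constructions

### A.1 Proof of Lemma 1

The error before the update on $t$ is $(1+\alpha G_{tt})e_t$. Hence $w^{\tau(t)}=w^{\tau(t)-1}-\alpha e_t\phi_t$, and

$$
w^i=v-\alpha\sum_{\tau(s)\le i}e_s\phi_s. \tag{3}
$$

Put $a_t=\phi_t^\top w^{\tau(t)}$. The update on $t$ lowers the squared norm by $2\alpha a_te_t+\alpha^2G_{tt}e_t^2$.

Let $z_t=\sum_sS_{ts}G_{t+1,s}e_s$ for $t<L$, and $z_L=0$. By (3), $\phi_{t+1}^\top w^{\rho(t)}=a_{t+1}+\alpha z_t$ for $t<L$. The definition of $e$ therefore gives

$$
Ba=e+\gamma\alpha z. \tag{4}
$$

Since $e=B^\top x$,

$$
2a^\top e=2x^\top Ba=2x^\top e+2\gamma\alpha x^\top z=\|x\|_J^2+2\alpha X.
$$

Summing over the updates proves the first identity. Adding $\|v-\Gamma v\|^2=\alpha^2e^\top Ge$ proves the second.

Finally, let $p_t=\phi_t^\top v$. By (3), $(1+\alpha G_{tt})e_t$ equals $(Bp)_t$ plus a linear combination of the $e_s$ with $\tau(s)<\tau(t)$. This system is triangular in replay order, so $p\mapsto e$ is a bijection. If $G$ is nonsingular, $v\mapsto p$ is onto. ∎

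### A.2 Proof of Lemma 2

We use one observation twice. If $e$ has independent centered entries and $x=B^{-\top}e$, then

$$
\mathbb E\|x\|_J^2=2\,\mathbb E\,e^\top B^{-\top}e=2\,\mathbb E\|e\|^2, \tag{5}
$$

because $B^{-\top}$ has unit diagonal.

**Part 1.** Let $f,g\ge0$ attain $\Lambda$. The entries with $s\ne t+1$ contribute at least $\Lambda-\Lambda_1\ge0$ to $\gamma f^\top Wg$.

*Step 1: separate the indices.* Choose a parity at random. Put each index in $\{2,\dots,L\}$ of that parity into a set $R$, independently with probability $1/2$. For $s\ne t+1$, the event $\{t+1\in R,\ s\notin R\}$ has probability at least $1/8$. So we can fix a set $R$, with no two consecutive elements, such that

$$
\gamma\sum_{t+1\in R,\ s\notin R}W_{ts}f_tg_s\ge(\Lambda-\Lambda_1)/8.
$$

*Step 2: choose errors that vanish on $R$.* Define $x^1_u=\gamma f_{u-1}$ for $u\in R$, and $x^1_u=f_u$ otherwise. Then $B^\top x^1$ vanishes on $R$, and $x^1_t=f_t$ whenever $t+1\in R$. Since $R$ has no consecutive elements, (2) gives

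$$
\|x^1-f\|_J^2=2\sum_{u\in R}(B^\top f)_u^2\le2.
$$

Hence $\|x^1\|_J^2\le(1+\sqrt2)^2<6$.

Next let $B^\top x^2$ vanish on $R$ and have entries $\pm g_s$ elsewhere. By (5), some choice of signs gives $\|x^2\|_J^2\le2$.

Put $x=(x^1\cos\omega+x^2\sin\omega)/\sqrt8$ and $e=B^\top x$. For every $\omega$, the vector $e$ vanishes on $R$ and $\|e\|\le\|x\|_J\le1$. For uniform $\omega$ and any phases $\omega_1,\omega_2$,

$$
\mathbb E|\cos(\omega-\omega_1)\cos(\omega-\omega_2)|
=\tfrac12\mathbb E|\cos(\omega_1-\omega_2)+\cos\omega|\ge\tfrac12\mathbb E|\cos\omega|=\tfrac1\pi.
$$

Thus $\mathbb E|x_te_s|\ge f_tg_s/(8\pi)$ when $t+1\in R$ and $s\notin R$. Fix $\omega$ such that

$$
\Phi:=\gamma\sum_{t+1\in R,\ s\notin R}W_{ts}|x_te_s|\ge\frac{\Lambda-\Lambda_1}{64\pi}\ge\frac{\Lambda-\Lambda_1}{202}.
$$

*Step 3: choose the features.* Let $\beta\in(0,1]$. For $s\notin R$ put $y_s=\beta\,\mathrm{sign}(e_s)$. For $t+1\in R$ choose $y_{t+1}\in\{\pm1\}$ so that $S_{ts}x_ty_{t+1}\le0$ for all $s$. This is possible because each row of $S$ has one sign. Let

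$$
G=yy^\top+\mathrm{diag}(1-y_s^2).
$$

In $X$, the terms with $s\in R$ vanish. Those with $t+1\in R$ and $s\notin R$ sum to $-\beta\Phi$. Those with $s=t+1$ sum to at most $\Lambda_1$. All others have $|G_{t+1,s}|\le\beta^2$ and sum to at most $\beta^2\Lambda$. Also $e^\top Ge\le\beta^2L+1$. Therefore

$$
F_j\le1+\alpha\Big(2+3\Lambda_1+2\beta^2(\Lambda+jL)-\frac{\beta\Lambda}{101}\Big).
$$

With $\beta=\Lambda/(404(\Lambda+jL))$, the last two terms sum to $-2\Lambda'/404^2\le-10^{-5}\Lambda'$.

**Part 2.** For a live target, $W_{t,t+1}=1$ exactly when $\tau(t)<\tau(t+1)$, and then $S_{tt}=S_{t,t+1}=1$. Keep one parity class of these indices and call it $A$. By the definition of $\Lambda_1$, we can choose the class and vectors $f,g\ge0$ so that

$$
\|f\|_J\le1,\qquad\|g\|\le1,\qquad\gamma\sum_{t\in A}f_tg_t\ge\Lambda_1/2.
$$

Put $b=B^\top f$, so that $\|b\|\le1$. With independent uniform signs $\epsilon_t$, let

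$$
e_t=b_t/4+\epsilon_tg_t\mathbf 1\{t\in A\},\qquad x=B^{-\top}e.
$$

Then $\mathbb Ex=f/4$, and $x_t$ depends only on signs with index at most $t$. Let $G$ be the identity, except that $G_{t,t+1}=G_{t+1,t}=-\epsilon_t$ for $t\in A$. These pairs are disjoint, so $0\preceq G\preceq2I$.

Three kinds of terms occur in $X$.

- For $s=t+1$, we have $\mathbb E[x_te_{t+1}]=f_tb_{t+1}/16$. These terms contribute at most $\Lambda_1/16$ to $\mathbb EX$.
- For $s=t+2$ and $t+1\in A$, the sign $\epsilon_{t+1}$ is independent of $x_te_{t+2}$. These terms have mean zero.
- For $s=t\in A$, we have $\mathbb E[\epsilon_tx_te_t]=(f_t+b_t)g_t/4$. These terms contribute at most $-\Lambda_1/8+1/4$.

So $\mathbb EX\le1/4-\Lambda_1/16$. Moreover, $\mathbb E\|e\|^2\le17/16$, and $\mathbb E\|x\|_J^2\le3$ by (5). Hence $\mathbb EF_j\le3+\alpha(4-\Lambda_1/8)$, and some choice of signs meets this bound. ∎

### A.3 Proof of Lemma 3

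Replace $G$ by $(1-\lambda)G+\lambda I$, with $\lambda>0$ small enough to preserve the strict inequality. This is the Gram matrix of a basis $\phi_1,\dots,\phi_L$ of $\mathbb R^L$. For any symmetric orthogonal matrix $U$, the episode with features $U\phi_t$ has sweep matrix $\Gamma'=U\Gamma U$.

If $F_0<0$, Lemma 1 gives unit vectors $v,v'$ with $\Gamma v=mv'$ and $m>1$. Let $U$ be the reflection exchanging $v$ and $v'$, or the identity if they are equal. Then $\Gamma'\Gamma v=m^2v$.

For any unit vector $v$, the choice $U=2vv^\top-I$ gives

$$
\tfrac12(\Gamma+U\Gamma U)v=(v^\top\Gamma v)\,v. \tag{6}
$$

If $F_1<0$, Lemma 1 supplies a unit vector $v$ for which this eigenvalue exceeds one.

Finally, embed both episodes in $\mathbb R^{2L}$ and perturb the features to a basis, keeping their norms. By continuity, a small enough perturbation keeps the spectral radius above one. ∎

## Appendix B: Proofs of Proposition 1 and Theorem 1

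### B.1 Proof of Proposition 1

Let $n_t$ be the sum of row $t$ of $W$. Test the definition of $\Lambda$ with $h$ and the all-ones vector. Since $\|h\|^2=(L+1)/2\le L$, we get

$$
\frac{\gamma\xi}{L}\sum_th_tn_t\le\Lambda\le\gamma\xi\|W\|\le\gamma\xi L. \tag{7}
$$

Call $t<L$ *central* if $h_t\ge1/2$. There are at least $cL$ central indices.

1. For RER, $\rho(t)=\tau(t+1)$, so $W=0$. For forward replay, $n_t=2$ for $t<L$ and $\|W\|\le2$. Apply (7).

2. For a frozen target, the numbers $n_t=\tau(t+1)$ are distinct positive integers. Their sum over central indices is at least $cL^2$, so (7) applies.

   For a live target, $n_t\ge|\tau(t+1)-\tau(t)|-1$. In a uniform order, each gap $|\tau(t+1)-\tau(t)|$ is at most $L/800$ with probability at most $1/200$. By Markov's inequality, with probability at least $0.99$, at least half of the central gaps exceed $L/800$. Apply (7) again.

3. Suppose there are $n\ge2$ windows of length $m$. The nonzero rows of $W$ are $t=im$ for $1\le i<n$, and row $im$ covers windows $i$ and $i+1$. Since $h_{im}\ge\min\{i,n-i\}/n$, we have $\sum_th_tn_t\ge cL$. Hence $\Lambda\ge cL$.

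   Conversely, every column of $W$ sums to at most two. By (2), $\|f\|_J\le1$ implies $|f_t|\le\sqrt L$. Therefore $f^\top Wg\le2\sqrt L\,\|g\|_1\le2L$ when $\|g\|\le1$. ∎

### B.2 Proof of Theorem 1

**(a)** Since $|G_{ts}|\le1$, Definition 2 and (2) give

$$
|X|\le\Lambda\|x\|_J\|e\|\le\Lambda\|x\|_J^2. \tag{8}
$$

The hypothesis is equivalent to $2\alpha\Lambda\le1$. Hence $F_0\ge0$, and Lemma 1 gives $\|\Gamma\|\le1$.

**(b) and (c)** Take $j=0$ for (b) and $j=1$ for (c). The hypothesis is $\eta\Lambda'\ge K$, which implies $\Lambda'\ge K$ and $\alpha\Lambda'\ge K$.

If $6\Lambda_1\le10^{-5}\Lambda'$, the first bound in Lemma 2 is negative for large $K$. Otherwise, if the target is live, the second bound is negative for large $K$.

For a frozen target, the first case always holds when $K$ is large. Indeed, Proposition 1 gives

$$
\Lambda_1\le\gamma\xi\le\frac{C\Lambda}{L}=C\Lambda'\Big(\frac1L+\frac j\Lambda\Big),
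$$

and $K\le\Lambda\le L^2$ by (7). Lemma 3 now proves both parts.

**(d)** The claim for RER follows from (a). Every other schedule has some $t$ with $S_{t,t+1}=1$. Let $x$ be the $t$-th coordinate vector, so that $e_{t+1}=-\gamma$. Let $G_{t+1,t+1}=1$ be the only nonzero entry of $G$. Then $X=-\gamma^2$ and $F_0=2-\alpha\gamma^2$. This is negative when $\eta>2/(2+\gamma^2)$, and Lemma 3 applies. ∎

## Appendix C: Proofs of the Convergence Rates

### C.1 Proof of Theorem 2

**Bound on the bias term.** Take zero rewards and write $\Delta=\|v\|^2-\|\Gamma v\|^2$. For RER, (4) reads $Ba=e$. Hence $\|x\|_J^2=2a^\top e=\|a\|_J^2$. Lemma 1 and (2) give

$$
\Delta\ge\alpha\xi^{-2}\|a\|^2,\qquad\Delta\ge\alpha(1+\alpha)\sum_tG_{tt}e_t^2.
$$

By (3) and Cauchy–Schwarz, $\|v-w^i\|^2\le\alpha^2L\sum_tG_{tt}e_t^2\le\eta L\Delta$. Since $\phi_t^\top v=a_t+\phi_t^\top(v-w^{\tau(t)})$,

$$
\sum_t(\phi_t^\top v)^2\le2(\xi^2/\alpha+\eta L^2)\Delta.
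$$

Taking expectations and using Assumption 1 gives $\mathbb E\Delta\ge\mu\|v\|^2$.

**Bound on the variance term.** A sweep maps $v=w-w^*$ to $\Gamma v+b$, where $b$ is linear in the $\zeta_t$. In $\mathbb R^d\times\mathbb R$, let $\Pi_t$ be the orthogonal projection onto $\{(u,\sqrt\alpha\,\phi_t^\top u):u\in\mathbb R^d\}$, and let $T=\mathrm{diag}(I,\gamma)$.

The update (1) from $w$ with target $y$ minimizes $\|u-w\|^2+\alpha(\phi_t^\top u-y)^2$ over $u$. So the sweep's output error is the first component of $Z_1$, where

$$
Z_{L+1}=(v,0),\qquad Z_t=\Pi_t\big(TZ_{t+1}+(0,\sqrt\alpha\,\zeta_t)\big).
$$

Define $Y_0=(q,0)$ and $Y_t=\Pi_tTY_{t-1}$, and let $y_t$ be the last coordinate of $Y_t$. Transposing the recursion gives

$$
Y_L=(\Gamma^\top q,\,y_L),\qquad q^\top b=\sqrt\alpha\sum_ty_t\zeta_t.
$$

By Pythagoras,

$$
\|Y_{t-1}\|^2-\|Y_t\|^2\ge(1-\gamma^2)y_{t-1}^2+(y_t-\gamma y_{t-1})^2.
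$$

Summing and using (2) gives $\|q\|^2-\|\Gamma^\top q\|^2\ge\|y\|_J^2\ge\xi^{-2}\|y\|^2$.

Each $y_t$ depends only on $\phi_1,\dots,\phi_t$, so the terms $y_t\zeta_t$ are martingale differences. It follows that

$$
\mathbb Eb=0,\qquad\mathbb E[bb^\top]\preceq\alpha\sigma^2\xi^2\big(I-\mathbb E[\Gamma\Gamma^\top]\big).
$$

Write $w_k-w^*=\Gamma_k\cdots\Gamma_1(w_0-w^*)+n_k$, with $n_0=0$ and $n_k=\Gamma_kn_{k-1}+b_k$. The vector $n_{k-1}$ is independent of $(\Gamma_k,b_k)$. Hence $\mathbb En_k=0$, and the cross terms in $\mathbb E[n_kn_k^\top]$ vanish. Induction gives $\mathbb E[n_kn_k^\top]\preceq\alpha\sigma^2\xi^2I$. The triangle inequality in $L^2$ completes the proof. ∎

### C.2 Proof of Theorem 3

For $\gamma=1$, the indicator of $\{t,\dots,L\}$ has $J$-norm $\sqrt2$. So (4) and Definition 2 give

$$
\Big|a_t-\sum_{s\ge t}e_s\Big|=\alpha\Big|\sum_{s\ge t}z_s\Big|\le\sqrt2\,\alpha\Lambda\|e\|. \tag{9}
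$$

**Lower bound on the speed.** Take $\eta=1/(2+4\Lambda)$, so that $\alpha\le1$ and $\alpha\Lambda\le1/4$. By Lemma 1 and (8), $\|v\|^2-\|\Gamma v\|^2\ge\frac\alpha2\|e\|^2$. By (3) and (9), $|\phi_t^\top v|\le3\sqrt L\|e\|$ for every $t$. Assumption 1 then gives $\mathbb E\|e\|^2\ge\|v\|^2/(9\kappa L)$. Therefore $\nu\ge\eta/(18L)$.

**Upper bound on the speed.** Constants here may depend on $c_0$. If $\eta\ge K(1+1/c_0)/\Lambda$, Theorem 1(c) gives a divergent problem with finite $\kappa$. Otherwise, for large $L$, we have $\alpha\le2\eta\le1$ and $\alpha\Lambda=O(1)$.

Take orthonormal features in $\mathbb R^L$, and use Lemma 1 to choose $v$ with $x=h$. Then $\|e\|^2\le\|h\|_J^2=O(1/L)$. With $h_0=0$, equations (3) and (9) give

$$
\phi_t^\top v=a_t+\alpha e_t=h_L-h_{t-1}+O(L^{-1/2}).
$$

Thus $\|v\|^2\ge L/4$ for large $L$. Also $F_1=O(1/L)$ by (8). Hence $v^\top\Gamma v/\|v\|^2\ge1-C\eta/L^2$.

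Mix this episode equally with its mirror image from (6). The resulting problem has $\kappa=L$, and $\mathbb E\Gamma$ has an eigenvalue at least $1-C\eta/L^2$, with eigenvector $v$. By Jensen's inequality, $\mathbb E\|\Gamma_k\cdots\Gamma_1v\|^2\ge\|(\mathbb E\Gamma)^kv\|^2$. The speed achieved by this $\eta$ is therefore at most $2C\eta/L=O(1/(L\Lambda))$. ∎

### C.3 Proof of Theorem 4

Fix an episode with zero rewards. Put $p_t=\phi_t^\top v$, $\delta=Bp$ and $\psi_t=\phi_t-\phi_{t+1}$. Let $\tilde e_t=\psi_t^\top w^{\tau(t)-1}$ be the error before the update on $t$. Then

$$
\|v\|^2-v^\top\Gamma v=\sum_t\eta_tp_t\tilde e_t. \tag{10}
$$

Write $N^2=\|p\|_J^2=2p^\top\delta=p_1^2+\|\delta\|^2$. Both $\max_t|p_t|$ and $\|\delta\|_1$ are at most $\sqrt LN$.

**Stability.** Suppose $\eta L\le c$. Then $\eta\le\eta_t\le\eta+2\eta^2\le2\eta$, and every product of at most $L$ update matrices has norm at most two. By telescoping, any sequence of distinct updates moves $v$ by at most $4\eta\sqrt LN$. In particular, $|\tilde e_t|\le|\delta_t|+8\eta\sqrt LN$.

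Generate the order by independent clocks $U_t$, uniform on $[0,1]$. Let $w(u)$ be the iterate after all transitions with clock below $u$. Let $w_{-t}(u)$ be the same iterate with transition $t$ omitted. Then $w^{\tau(t)-1}=w_{-t}(U_t)$, the clock $U_t$ is independent of $w_{-t}(\cdot)$, and $\|w(u)-w_{-t}(u)\|\le4\eta|\tilde e_t|$.

Put $m=\int_0^1\mathbb Ew(u)\,du-v$. It follows that

$$
\|m\|\le4\eta\sqrt LN,\qquad
\mathbb E\tilde e_t=\delta_t+\psi_t^\top m+O(\eta|\delta_t|+\eta^2\sqrt LN).
$$

Summation by parts gives $\|\sum_tp_t\psi_t\|\le|p_1|+\|\delta\|_1\le2\sqrt LN$. Replacing $\eta_t$ by $\eta$ in (10) costs $O(\eta^2LN^2)$. Substitution therefore gives

$$
\|v\|^2-\mathbb E\,v^\top\Gamma v=\eta N^2\big(\tfrac12+O(\eta L)\big).
$$

Since $\|v-\Gamma v\|^2\le16\eta^2LN^2$, a small enough $c$ yields

$$
\|v\|^2-\mathbb E\|\Gamma v\|^2\ge\frac{\eta N^2}{2}\ge\frac{\eta\|p\|^2}{2L^2}.
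$$

Averaging over episodes proves the contraction.

**Instability.** Take unit features with a tridiagonal Gram matrix, $G_{t,t+1}=\beta_t\in[-\frac13,\frac13]$, and put $\beta_L=0$. This matrix is positive definite, so we can choose $v$ with $p=h$. Then $\|p\|^2=O(L)$, while $p^\top\delta$, $\|\delta\|^2$ and $\|B^\top p\|^2$ are $O(1/L)$.

The errors satisfy $\tilde e=\delta-\eta M\tilde e$, where $M_{ts}=\mathbf 1\{\tau(s)<\tau(t)\}(BG)_{ts}$. The absolute row and column sums of $M$ are at most four, so $\|M\|\le4$. For $\eta\le1/8$,

$$
\|\tilde e-\delta+\eta M\delta\|\le32\eta^2\|\delta\|,\qquad
\mathbb EM=\tfrac12\big(BG-\mathrm{diag}(1-\beta_t)\big).
$$

Equation (10) becomes

$$
\|v\|^2-\mathbb E\,v^\top\Gamma v
=\eta\Big(O(1/L)+O(\eta^2)-\frac\eta2\sum_{t<L}\beta_th_t\delta_t\Big). \tag{11}
$$

Choose $\beta_t=\mathrm{sign}(\delta_t)/3$ for $t<L$. The sum $\sum_{t<L}h_t|h_t-h_{t+1}|$ tends to $\int_0^\pi|\sin u\cos u|\,du=1$. Hence (11) is negative for $C/L\le\eta\le c$. Apply (6) to $\mathbb E\Gamma$ and perturb the features as in Lemma 3. This gives the divergent problem.

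Multiplying all features by $\theta\le1$ and replacing $\alpha$ by $\alpha/\theta^2$ leaves $\Gamma$ unchanged. This extends the example to every larger $\eta<1$.

**Speed.** The contraction at $\eta=c/L$ gives $\nu\ge c/(2L^2)$. Rates $\eta\ge C/L$ can diverge. For $\eta\le C/L$, take $\beta_t=0$ in (11). Then $\|v\|^2=(L+1)/2$, and the mirror construction gives a problem with $\kappa=L$ on which $\mathbb E\Gamma$ has an eigenvalue $1-O(\eta/L^2)$. As in Appendix C.2, $\nu=O(L^{-2})$. ∎
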